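\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb,float}
\usepackage[authoryear]{natbib}

\floatstyle{ruled}
\newfloat{algorithm}{htbp}{loa}
\floatname{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Y}{\mathcal{Y}}

\title{A short derivation of the Gibbs sampler\\ for Dempster's random polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Jacob, Gong, Edlefsen and Dempster that
identifies the conditional distributions in their Gibbs sampler for
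Dempster--Shafer inference from count data. The proof rests on one observation:
while the auxiliary variables of one category vary, the random polytope is
non-empty exactly when it contains one fixed point. The characterization of
non-empty polytopes by cycles of a graph, on which the original proof is built,
is no longer needed and comes out as a by-product. As a separate application, we
obtain exact draws of the polytope by solving an assignment problem.
\end{abstract}

\section{Introduction}

Suppose that $N$ independent observations fall into $K$ categories with unknown
probabilities $\theta$. \citet{Dempster66} proposed to attach to each
observation an auxiliary point, uniform on the simplex, and to retain the values
of $\theta$ under which these points would have produced the data. The retained
values form a convex polytope. Dempster--Shafer (DS) inference is based on the
law of this polytope given that it is not empty, which was further studied in
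\citet{Dempster72}.

For about fifty years this law was considered too hard to simulate.
\citet{JGED} made it accessible with a Gibbs sampler. Their main result
(their Proposition 3.2) says that, given all the other auxiliary points, those of
one category are independent and uniform on a smaller simplex, which is found by
computing shortest paths. The discussions by \citet{DW} and \citet{Williams}
single out this result, and \citet{HHZ} and \citet{LMVL} examine the cost of the
method. The only earlier proof known to us is the original one. It first
eliminates $\theta$, by showing that the polytope is non-empty if and only if a
certain graph has no negative cycle. It then solves the resulting inequalities
for the points of one category, and verifies two inclusions.

We propose to keep $\theta$, and to show that only one value of it ever needs to
be tried. The ingredients are not new. Solving inequalities on differences by
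shortest paths is classical \citep[Section 24.4]{CLRS}, and \citet{JGED} use
this device to prove their cycle criterion. They also note that the point in
their formula does not involve the category being updated, and they remark after
their proof that it is a vertex of the polytope; see also \citet{Williams}. Our
contribution is to see that these two properties, each of which can be checked
directly, already imply the theorem. All the results used are proved below.

Section~\ref{sec:setup} recalls the model. Section~\ref{sec:proof} contains the
proof and compares it with the original. Section~\ref{sec:more} recovers two
companion statements of \citet{JGED}. Section~\ref{sec:exact} addresses their
question about perfect sampling, and Section~\ref{sec:discussion} concludes. The
main proof does not depend on the last three sections.

\section{Dempster's model for Categorical data\label{sec:setup}}

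Our notation follows \citet{JGED}. Let $K\geq2$ and $[K]=\{1,\ldots,K\}$. Let
$\Delta\subset\mathbb{R}^K$ be the probability simplex, with vertices
$V_1,\ldots,V_K$ and with volume normalized to one. For data $\bx\in[K]^N$, put
$\I_k=\{n\colon x_n=k\}$ and $N_k=|\I_k|$. As in Section 3 of their article,
every $N_k$ is at least one. The auxiliary points
$\bu=(u_1,\ldots,u_N)\in\Delta^N$ are always taken with positive coordinates
$u_{n,k}$. This discards only a null set, and makes the ratios and logarithms
below meaningful.

\subsection{Feasible sets and target distribution}

For $\theta\in\Delta$, let $\Delta_k(\theta)$ be the convex hull of $\theta$ and
the vertices $V_\ell$ with $\ell\neq k$. In Dempster's model, the point $u_n$
produces category $k$ when it falls in $\Delta_k(\theta)$. Define
\begin{equation}\label{eq:F}
\F(\bu)=\{\theta\in\Delta\colon\ \forall n\in[N]\quad u_n\in\Delta_{x_n}(\theta)\},
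\qquad
\R_\bx=\{\bu\colon \F(\bu)\neq\emptyset\}.
\end{equation}
The set $\F(\bu)$ is called the feasible set. The target distribution $\nu_\bx$
is uniform on $\R_\bx$.

\subsection{Linear constraints}

The following description of $\Delta_k(\theta)$ is due to
\citet[Lemma 5.2]{Dempster66}.

\begin{lem}\label{lem:sub}
Let $\theta,z\in\Delta$, where $z$ has positive coordinates. Then
$z\in\Delta_k(\theta)$ if and only if $\theta_\ell\leq(z_\ell/z_k)\,\theta_k$
for all $\ell\in[K]$.
\end{lem}

\begin{proof}
If $\theta_k=0$, both conditions fail. Otherwise $\theta$ and
$(V_\ell)_{\ell\neq k}$ form a basis of $\mathbb{R}^K$, in which
\[
z=\frac{z_k}{\theta_k}\,\theta
+\sum_{\ell\neq k}\Bigl(z_\ell-\frac{z_k}{\theta_k}\,\theta_\ell\Bigr)V_\ell .
\]
The coefficients sum to one, so $z\in\Delta_k(\theta)$ exactly when they are
non-negative.
\end{proof}

Set $\eta_{j\to\ell}=\min_{n\in\I_j}u_{n,\ell}/u_{n,j}$, a function of the block
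$\bu_{\I_j}=(u_n)_{n\in\I_j}$ alone. By the lemma, for $\theta\in\Delta$,
\begin{equation}\label{eq:lin}
\theta\in\F(\bu)\quad\Longleftrightarrow\quad
\forall j,\ell\in[K]\quad\theta_\ell\leq\eta_{j\to\ell}\,\theta_j .
\end{equation}
Such a $\theta$ has positive coordinates, since $\theta_j=0$ would force
$\theta=0$.

\section{Proposed proof\label{sec:proof}}

\subsection{Strategy}

The case $K=2$ shows the idea. In terms of $\theta_1$, the feasible set is the
interval from $\max_{n\in\I_1}u_{n,1}$ to $\min_{n\in\I_2}u_{n,1}$. It is
non-empty exactly when it contains its right endpoint, and that endpoint does not
move with $\bu_{\I_1}$. So, when updating $\bu_{\I_1}$, we may act as if $\theta$
were known and equal to that endpoint. For general $K$ we need a point with the
same two properties: it does not move with $\bu_{\I_k}$, and it is feasible
whenever some point is.

\subsection{Conditional distributions}

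A \emph{path} from $j_0$ to $j_L$ is a sequence $(j_0,\ldots,j_L)$ in $[K]$, with
$L\geq0$. Its edges are the pairs $(j_{i-1},j_i)$, its \emph{value} is
$\sum_{i=1}^L\log\eta_{j_{i-1}\to j_i}$, and it is \emph{simple} if its vertices
are distinct. A \emph{cycle} is a path with $L\geq1$ and $j_0=j_L$. We write
$\min(\ell\to k)$ for the least value of a path from $\ell$ to $k$; the proof
shows that it exists.

\begin{prop}[Proposition 3.2 in \citealp{JGED}]\label{prop:main}
Fix $k\in[K]$. For $\bu\in\R_\bx$, define $\theta^\star(\bu)\in\Delta$ by
\begin{equation}\label{eq:star}
\theta^\star_\ell(\bu)=
\frac{\exp(-\min(\ell\to k))}{\sum_{\ell'\in[K]}\exp(-\min(\ell'\to k))},
\qquad\ell\in[K].
\end{equation}
Then $\nu_\bx(d\bu_{\I_k}\mid\bu_{[N]\setminus\I_k})$ is uniform on
$\Delta_k(\theta^\star(\bu))^{N_k}$.
\end{prop}

The Gibbs sampler consists of drawing from these distributions for
$k=1,\ldots,K$ in turn.

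\begin{proof}
For $\bu\in\R_\bx$ the inequalities \eqref{eq:lin} have a positive solution, and
multiplying them around a cycle shows that the cycle has non-negative value.
Deleting cycles thus never increases the value of a path, so $\min(\ell\to k)$ is
the minimum over the finitely many simple paths. A simple path to $k$ has no edge
leaving $k$, and only such edges involve $\bu_{\I_k}$. Hence $\theta^\star$ is
well defined on $\R_\bx$, and
\begin{equation}\label{eq:fixed}
\theta^\star(\bu)=\theta^\star(\bv)
\quad\text{whenever $\bu,\bv\in\R_\bx$ agree outside $\I_k$.}
\end{equation}

Placing the edge $(j,\ell)$ in front of a minimal path from $\ell$ to $k$ gives
$\min(j\to k)\leq\log\eta_{j\to\ell}+\min(\ell\to k)$, that is,
$\theta^\star_\ell\leq\eta_{j\to\ell}\,\theta^\star_j$. By \eqref{eq:lin},
\begin{equation}\label{eq:feasible}
\theta^\star(\bu)\in\F(\bu)\quad\text{for every }\bu\in\R_\bx .
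\end{equation}

Now fix $\bu\in\R_\bx$, and let $\bv$ agree with $\bu$ outside $\I_k$. If
$\bv\in\R_\bx$, then $\theta^\star(\bu)=\theta^\star(\bv)\in\F(\bv)$ by
\eqref{eq:fixed} and \eqref{eq:feasible}. The converse holds by definition of
$\R_\bx$. Therefore
\begin{equation}\label{eq:section}
\bv\in\R_\bx
\quad\Longleftrightarrow\quad\theta^\star(\bu)\in\F(\bv)
\quad\Longleftrightarrow\quad
\forall n\in\I_k\quad v_n\in\Delta_k(\theta^\star(\bu)),
\end{equation}
where the constraints with $n\notin\I_k$ drop out because they already hold by
\eqref{eq:feasible}. A uniform distribution, conditioned on some coordinates, is
uniform on the corresponding section. By \eqref{eq:section} that section is
$\Delta_k(\theta^\star(\bu))^{N_k}$, whose volume is positive since
$\theta^\star_k(\bu)>0$.
\end{proof}

\subsection{Comparison with the original argument}

Both proofs check that cycles have non-negative values, that shortest paths
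exist, and that \eqref{eq:star} does not involve $\bu_{\I_k}$. These facts are
needed for the statement to make sense, and they fill our first paragraph. Beyond
them, the proof of \citet{JGED} has four stages.
\begin{enumerate}
\item It builds an auxiliary point from shortest paths \emph{leaving} a vertex,
and shows by the triangle inequality that this point is feasible. This gives the
cycle criterion (their Proposition 3.1).
\item It lists the cycle inequalities that involve $k$ and solves them for
$\eta_{k\to\ell}$ (their (3.5) and (3.6)).
\item It checks these inequalities for blocks inside
$\Delta_k(\theta^\star)^{N_k}$, and applies the criterion.
\item It constructs a negative cycle for each block outside that set, and applies
the criterion again.
\end{enumerate}
We apply the triangle inequality instead to paths \emph{entering} $k$, that is,
to the point already named in the statement. The auxiliary point, the criterion
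and stages 2--4 then disappear, and both inclusions are given by
\eqref{eq:section} without any calculation.

\section{Recovering the cycle criterion and the linear program\label{sec:more}}

\subsection{Non-empty feasible sets}

The cycle criterion, Proposition 3.1 in \citet{JGED}, follows from the same
lines. Call a cycle $(j_0,\ldots,j_L)$ \emph{elementary} if $j_1,\ldots,j_L$ are
distinct.

\begin{prop}\label{prop:cycles}
For positive numbers $(\eta_{j\to\ell})$, the following are equivalent:
(i) the inequalities in \eqref{eq:lin} have a solution in $\Delta$;
(ii) all cycles have non-negative values;
(iii) all elementary cycles have non-negative values.
\end{prop}

\begin{proof}
Multiplying around a cycle shows that (i) implies (ii), which implies (iii). In a
path that is not simple, a closest pair of equal vertices encloses an elementary
cycle. So under (iii) any path can be reduced to a simple one without increasing
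its value. Then \eqref{eq:star} is well defined, and the argument for
\eqref{eq:feasible} gives (i).
\end{proof}

\subsection{Linear program}

\citet{JGED} observe that $\theta^\star$ can also be computed by linear
programming (their (3.7)). This can be checked directly.

\begin{prop}
For $\bu\in\R_\bx$, the point $\theta^\star(\bu)$ is the unique maximizer of
$\theta_k$ among the $\theta\in\Delta$ such that
$\theta_\ell\leq\eta_{j\to\ell}\,\theta_j$ for all $j\neq k$ and all $\ell$.
\end{prop}

\begin{proof}
By \eqref{eq:feasible}, $\theta^\star$ satisfies the constraints. For any
$\theta$ that satisfies them, chain them along a minimal simple path from $\ell$
to $k$. This gives $\theta_k\leq\exp(\min(\ell\to k))\,\theta_\ell$, or
$\theta_k\theta^\star_\ell\leq\theta^\star_k\theta_\ell$, since $\min(k\to k)=0$.
Summing over $\ell$ yields $\theta_k\leq\theta^\star_k$. Equality requires
equality for each $\ell$, and hence $\theta=\theta^\star$.
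\end{proof}

\section{Application to perfect sampling\label{sec:exact}}

\citet[Section 6]{JGED} ask whether $\nu_\bx$ admits a perfect sampler. One is
obtained by joining two known ideas. First, \citet{Dempster72} showed that $N$
points cut the simplex into polytopes indexed by the possible counts, and he
obtained his random polytopes from independent uniform points. It remains to
locate the polytope with the observed counts. Second, partitions with prescribed
counts correspond to optimal assignments. This is a form of linear programming
duality, developed for power diagrams by \citet{AHA}. We derive what is needed
from Proposition~\ref{prop:cycles}.

Let $\Y$ be the set of $\by\in[K]^N$ with the same counts as $\bx$, and let
$c(\bu,\by)=\sum_{n\in[N]}\log u_{n,y_n}$.

\begin{algorithm}
\begin{enumerate}
\item Draw $\bz=(z_1,\ldots,z_N)$ uniformly on $\Delta^N$.
\item Find the $\by\in\Y$ that minimizes $c(\bz,\by)$.
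\item For each $k\in[K]$, let $\bu_{\I_k}$ list the points $z_n$ with $y_n=k$, by
increasing $n$. Return $\bu$.
\end{enumerate}
\caption{\label{alg:exact}Exact sampling from $\nu_\bx$.}
\end{algorithm}

\begin{prop}
We have $\bu\in\R_\bx$ if and only if $\bx$ minimizes $c(\bu,\cdot)$ over $\Y$.
Moreover, the output of Algorithm~\ref{alg:exact} has distribution $\nu_\bx$.
\end{prop}

\begin{proof}
If $\theta\in\F(\bu)$ and $\by\in\Y$, then Lemma~\ref{lem:sub} gives
\[
c(\bu,\by)-c(\bu,\bx)\geq\sum_{n\in[N]}(\log\theta_{y_n}-\log\theta_{x_n})=0 .
\]
Conversely, suppose that $\bx$ is a minimizer, and let $(j_0,\ldots,j_L)$ be an
elementary cycle. For each $i\in[L]$, choose an index in $\I_{j_{i-1}}$ that
attains $\eta_{j_{i-1}\to j_i}$, and change its label to $j_i$. These indices are
distinct and the counts are preserved. The cost changes by the value of the
cycle, which is therefore non-negative. Proposition~\ref{prop:cycles} gives
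$\bu\in\R_\bx$.

The minimizer in step 2 is almost surely unique. Indeed, if $y_n\neq y'_n$ then,
given the other points, a tie between $\by$ and $\by'$ prescribes the ratio
$z_{n,y_n}/z_{n,y'_n}$, whose law has no atoms. By the first part, applied to
$\by$ in place of $\bx$, step 2 selects $\by$ exactly when $\bz\in\R_\by$, up to
a null set. Given this event, $\bz$ is uniform on $\R_\by$, and step 3 is a fixed
permutation of the $N$ points, which preserves volume and maps $\R_\by$ onto
$\R_\bx$. Thus $\bu$ is uniform on $\R_\bx$ whichever $\by$ is selected.
\end{proof}

Step 2 is the linear assignment problem with cost matrix
$(\log z_{n,x_m})_{n,m\in[N]}$, which can be solved in $O(N^3)$ arithmetic
operations \citep{EK}. For $K=2$ it amounts to sorting the points.

\section{Discussion\label{sec:discussion}}

The original proof of Proposition~\ref{prop:main} is already elementary, and our
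gain lies in the stages removed. The shorter proof also explains why the points
of a block are conditionally independent. They interact only through the
requirement that a common $\theta$ exist, and \eqref{eq:section} replaces that
unknown $\theta$ by a known one. This step uses nothing about simplices or
graphs. It applies to any DS model in which a feasible parameter can be selected
without reference to the block being updated, and it would be useful to find
other such models.

We have not studied the mixing time of the Gibbs sampler, nor compared its
running time with that of Algorithm~\ref{alg:exact}. Both methods deliver the
polytope through the inequalities \eqref{eq:lin}, so the cost of listing its
vertices, stressed by \citet{HHZ}, remains.

\end{document}
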